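# Tuning-Free Structured Estimation with Noisy Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When covariates carry additive noise, a parameter structured by an arbitrary norm can be estimated by bias-corrected least squares. The known guarantee, due to Asiaee, Chatterjee and Banerjee, concerns the global minimum of a non-convex program whose constraint uses the exact norm of the unknown parameter. We first show that every stationary point of that program obeys a sharper bound, governed by the Gaussian width of the tangent cone. Next, we attain the sharper bound, for any norm, without knowing the norm of the parameter, the noise levels or the design covariance. The estimator uses polynomially many projections onto norm balls, and adaptation adds no logarithmic term to its error. Finally, we prove lower bounds showing that, for sparse and low-rank parameters, the error is optimal jointly in the sample size, both noise levels, the signal strength and the number of samples used to estimate the noise covariance.

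## 1 INTRODUCTION

Covariates are rarely measured exactly, and least squares is biased when their errors are ignored. We study the additive model

$$y_i=\langle x_i,\beta^*\rangle+\epsilon_i,\qquad z_i=x_i+w_i,\qquad \beta^*\in\mathbb R^p. \tag{1.1}$$

One observes $y\in\mathbb R^n$, the matrix $Z$ with rows $z_i$, and a *calibration sample* $W_0$, whose $m$ rows are further independent copies of $w_i$. The structure of $\beta^*$ is described by a norm $R$ with unit ball $\Omega_R$.

Asiaee, Chatterjee and Banerjee [2] extended the estimator of Loh and Wainwright [16] from $\ell_1$ to all norms. Their noisy regularized M-estimator (NRME) solves

$$\min_{R(\beta)\le R(\beta^*)}\ \mathcal L(\beta)+\lambda R(\beta),\qquad \mathcal L(\beta)=\tfrac12\beta^T\hat\Gamma\beta-\tfrac1ny^TZ\beta,\qquad \hat\Gamma=\tfrac1nZ^TZ-\hat\Sigma, \tag{1.2}$$

with $\hat\Sigma=W_0^TW_0/m$ and $m=n$. (The factor $1/2$, omitted in [2], is as in [16].) Let $\omega_0$ be the Gaussian width of the tangent cone of $R$ at $\beta^*$. For $\|\beta^*\|_2=1$ and $n\gtrsim\omega_0^2$, their main result [2, Theorem 4] bounds the error of the global minimizer by

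$$\|\hat\beta-\beta^*\|_2\lesssim\frac{\Psi\,\omega(\Omega_R)}{\kappa\sqrt n}, \tag{1.3}$$

where $\Psi$ is a norm compatibility constant and $\kappa$ is a restricted eigenvalue.

This leaves three difficulties. The program is non-convex, and [2] leaves the behavior of its local solutions open. The constraint needs $R(\beta^*)$ exactly, since with any larger radius the feasible directions fill $\mathbb R^p$. Lastly, $\Psi\omega(\Omega_R)$ can exceed $\omega_0$ by a factor of nearly $\sqrt p$.

We present three results. First, all stationary points of (1.2) are accurate, and $\omega_0$ replaces $\Psi\omega(\Omega_R)$ when $\lambda=0$ (Theorem 1). Second, and mainly, an estimator that receives only the data, the norm and a numerical precision achieves

$$\|\hat\beta-\beta^*\|_2\lesssim(1+\sigma_w)(\sigma_\epsilon+\sigma_w\|\beta^*\|_2)\frac{\omega_0}{\sqrt n}+\sigma_w^2\|\beta^*\|_2\min\Big\{1,\frac{\omega_0}{\sqrt m}\Big\}. \tag{1.4}$$

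Here the design is well conditioned and of unit scale, and $\sigma_w,\sigma_\epsilon$ are the noise levels. Theorem 2 gives the general statement and its conditions. Third, no term of (1.4) can be improved for sparse or low-rank parameters (Theorem 3 and Corollary 1).

Section 2 reviews earlier work. Section 3 treats a known radius, Section 4 removes that knowledge, and Section 5 proves the lower bounds. Section 6 concludes.

**NOTATION AND PRELIMINARIES:** The letters $C,c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $B$ for the Euclidean unit ball, and $\|u\|_x^2=u^T\Sigma_xu$. The Gaussian width is $\omega(A)=\mathbb E\sup_{u\in A}\langle g,u\rangle$ with $g\sim N(0,I)$. A set of at most $N$ points of $B$ has width at most $\sqrt{2\log N}$.

Let $\|v\|_{\psi_\alpha}=\inf\{s>0:\mathbb Ee^{|v/s|^\alpha}\le2\}$, with the supremum over unit marginals in the case of a vector. We use the standard inequalities

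$$\mathbb Ev^2\le\|v\|_{\psi_2}^2,\qquad \|vv'\|_{\psi_1}\le\|v\|_{\psi_2}\|v'\|_{\psi_2},\qquad \big\|\max_{j\le J}|v_j|\big\|_{\psi_1}\le C\log(2J)\max_j\|v_j\|_{\psi_1},$$

and two published concentration results.

**Fact 1.** *Let $a_1,\dots,a_k$ be i.i.d. with $\|a_1\|_{\psi_2}\le K$. Let $A,A'\subseteq B$, $t\ge1$ and $\theta=(\omega(A)+\omega(A')+t)/\sqrt k$. With probability at least $1-Ce^{-t^2}$,*

$$\sup_{u\in A,\,v\in A'}\Big|\frac1k\sum_i\langle a_i,u\rangle\langle a_i,v\rangle-\mathbb E\langle a_1,u\rangle\langle a_1,v\rangle\Big|\le CK^2(\theta+\theta^2).$$

For $u=v$ this is [11, Theorem 5.5] combined with Talagrand's majorizing measure theorem. The stated form follows by polarization, using the sets $(A\pm A')/2$.

**Fact 2** ([1, Theorem 4]). *Let $\zeta_i$ be finitely many independent centered vectors and let $S$ be finite. Put*

$$X=\max_{u\in S}\Big|\sum_i\langle\zeta_i,u\rangle\Big|,\qquad \sigma^2=\max_{u\in S}\sum_i\mathbb E\langle\zeta_i,u\rangle^2,\qquad H=\Big\|\max_{i,\,u\in S}|\langle\zeta_i,u\rangle|\Big\|_{\psi_1}<\infty.$$

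*For $s>0$, with probability at least $1-8e^{-s}$, we have $|X-\mathbb EX|\le\frac1{10}\mathbb EX+C(\sigma\sqrt s+Hs)$.*

## 2 RELATED WORK

Most results on noisy designs concern sparsity. Table 1 lists the closest ones. Loh and Wainwright analyzed the non-convex LASSO (NCL), its computation and its stationary points [16, 18]. Elsener and van de Geer [12] treat stationary points for weakly decomposable norms, with an $\ell_1$ application to noisy designs. Li and Wu [15] consider low-rank matrices, Rudelson and Zhou [22] allow dependent noise, and Datta and Zou [10] convexify the loss. In these works the tuning parameters depend on unknown features of the model.

**Table 1:** Estimators for additive noise, with $m=n$, $\|\beta^*\|=1$, constant noise levels and a well-conditioned design. The sparsity is $s$.

| Name | Norm | Needs | Sample size | Error |
|---|---|---|---|---|
| NCL [16, 18] | $\ell_1$ | $b\ge\lVert\beta^*\rVert_1$ and $\lambda$ | $\max(b^2,s)\log p$ | $\sqrt{s\log p/n}$ |
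| Conic [6] | $\ell_1$ | noise levels, diagonal $\Sigma_w$ | $s^2\log p$ | $\sqrt{s\log p/n}$ |
| Pivotal [5] | $\ell_1$ | diagonal $\Sigma_w$ | $s^2\log p$ | $\sqrt{s\log p/n}$ |
| NRME [2] | any | $R(\beta^*)$, $\lambda$, a global minimizer | $\omega_0^2$ | $\Psi\omega(\Omega_R)/\sqrt n$ |
| Theorem 2 | any | projections onto norm balls | $\omega_0^2$ | $\omega_0/\sqrt n$ |

The closest tuning-free method is the pivotal estimator of Belloni et al. [5]. It permits deterministic covariates, which we do not. However, it is specific to $\ell_1$, and its optimal rate needs a sample size quadratic in $s$. For $\ell_1$ our requirement is of order $s\log(ep/s)$.

Minimax lower bounds with fixed covariances appear in [6, 17], and the first of our three constructions is theirs. The other two vary the covariances, an idea used for missing data by Wang et al. [23]. Dang, Patil and Rinaldo [9] give minimax rates for a different target, the best predictor based on the noisy covariates.

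Our upper bounds borrow several ideas from the literature on clean designs. Tangent cones and localized widths are used as in [8, 20], and the analysis of projected gradient descent on a tangent cone follows [19]. Our selection rule combines the tournaments of Birgé [7], the comparison of two half-samples of Bartlett, Boucheron and Lugosi [3], and localized comparisons of nested models in the spirit of Koltchinskii [14]. Tuning without a logarithmic cost was obtained for ordered linear smoothers by Bellec and Yang [4]. Here it is obtained for any norm, with a non-convex loss and unknown noise.

## 3 STRUCTURED ESTIMATION WITH A KNOWN RADIUS

As in [2], the triples $(x_i,w_i,\epsilon_i)$ are i.i.d. with independent centered components. Their $\psi_2$ norms are at most $K_x,K_w,K_\epsilon$, and $x_i,w_i$ have covariances $\Sigma_x,\Sigma_w$. Put

$$K_z=K_x+K_w,\qquad K_e=K_\epsilon+K_w\|\beta^*\|.$$

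These bound the $\psi_2$ norms of $z_i$ and of the residual $e_i=y_i-\langle z_i,\beta^*\rangle$. For $\ell>0$ define

$$\delta(\ell)=K_z^2\frac{\ell}{\sqrt n}+K_w^2\min\Big\{1,\frac\ell{\sqrt m}\Big\},\qquad \nu(\ell)=K_zK_e\frac{\ell}{\sqrt n}+K_w^2\|\beta^*\|\min\Big\{1,\frac\ell{\sqrt m}\Big\}, \tag{3.5}$$

where the minima equal $1$ if $m=0$. The first function will set the sample complexity and the second the error.

A small calibration sample is better discarded. We therefore use two versions of $\mathcal L$: the *corrected* loss, with $\hat\Sigma=W_0^TW_0/m$, and the *plain* loss, with $\hat\Sigma=0$. A loss is *suited to* $\ell$ if it is corrected and $\ell\le3\sqrt m$, or plain and $\ell\ge\sqrt m$. At least one of the two is always suited.

### 3.1 ERROR SET AND DEVIATIONS

For $\bar\beta\in\mathbb R^p$, let $E(\bar\beta)=\{u:R(\bar\beta+u)\le R(\bar\beta)\}$. Define

$$A_0=\operatorname{cone}(E(\bar\beta))\cap B,\qquad A_r=r^{-1}E(\bar\beta)\cap B\quad(r>0),\qquad \omega_r(\bar\beta)=\omega(A_r).$$

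Thus $\omega_r\le\omega_0$. Write $[u]=\max\{\|u\|,r\}$. Since $E(\bar\beta)$ is convex and contains $0$,

$$u\in[u]\,A_r\qquad\text{for all }u\in E(\bar\beta). \tag{3.6}$$

Let $\xi=-\nabla\mathcal L(\beta^*)$.

**Lemma 1 (Deviations).** *Fix $A\subseteq B$, $h\in\mathbb R^p$ and $t\ge1$. Suppose that $\omega(A)+t\le\ell\le\sqrt n$ and that the loss is suited to $\ell$. With probability at least $1-Ce^{-t^2}$, all $u,v\in A$ satisfy*

$$|u^T(\hat\Gamma-\Sigma_x)v|\le C\delta(\ell),\qquad |u^T(\hat\Gamma-\Sigma_x)h|\le C\delta(\ell)\|h\|,\qquad |\langle\xi,u\rangle|\le C\nu(\ell).$$

*Proof.* Since $\mathbb Ee_iz_i=-\Sigma_w\beta^*$,

$$\begin{aligned}\hat\Gamma-\Sigma_x&=\frac1n\sum_i(z_iz_i^T-\mathbb Ez_iz_i^T)-(\hat\Sigma-\Sigma_w),\\ \xi&=\frac1n\sum_i(e_iz_i-\mathbb Ee_iz_i)+(\hat\Sigma-\Sigma_w)\beta^*.\end{aligned} \tag{3.7}$$

For the first sum, apply Fact 1 to $z_i$ with $A'=A$ or $A'=\{h/\|h\|\}$. For the second, apply it to $(z_i/K_z,e_i/K_e)$ with the sets $A\times\{0\}$ and $\{(0,1)\}$. In each case $\theta\le2\ell/\sqrt n\le2$, which gives the first terms in (3.5).

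For the corrected loss, Fact 1 applies in the same way to the rows of $W_0$, with $\theta\le2\ell/\sqrt m\le6$. For the plain loss, $\|\hat\Sigma-\Sigma_w\|\le K_w^2$ and the minima in (3.5) equal $1$. ∎

### 3.2 RESTRICTED CURVATURE

The loss need not be convex. Nevertheless, outside a small neighborhood of $\bar\beta$, it increases along every feasible ray from $\bar\beta$.

**Lemma 2 (Curvature).** *Fix $\bar\beta$, $r\ge0$ and $t\ge1$, and put $h=\bar\beta-\beta^*$ and $\ell=\omega_r(\bar\beta)+t$. Let $\kappa\in(0,K_x^2]$ satisfy $\|u\|_x^2\ge\kappa\|u\|^2$ on $E(\bar\beta)\cup\{h\}$. Suppose that $\delta(\ell)\le c\kappa$ and that the loss is suited to $\ell$. Put*

$$\gamma_0=r+\frac{\|h\|_x}{\sqrt\kappa}+\frac{\nu(\ell)}\kappa.$$

*With probability at least $1-Ce^{-t^2}$,*

$$F(u):=\langle\nabla\mathcal L(\bar\beta+u),u\rangle\ge\tfrac12\big(\|u\|_x^2-C\kappa\gamma_0^2\big)\qquad\text{for all }u\in E(\bar\beta). \tag{3.8}$$

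*Proof.* The condition on $\delta$ implies $\ell\le\sqrt n$. We have $\nabla\mathcal L(\bar\beta+u)=\hat\Gamma(u+h)-\xi$. Lemma 1 for $A_r$, together with (3.6), gives

$$F(u)\ge\|u\|_x^2-\|h\|_x\|u\|_x-C\delta(\ell)[u]^2-C\big(\delta(\ell)\|h\|+\nu(\ell)\big)[u].$$

Here $\sqrt\kappa[u]\le\|u\|_x+\sqrt\kappa\gamma_0$, $\|h\|_x\le\sqrt\kappa\gamma_0$ and $\delta(\ell)\|h\|+\nu(\ell)\le\kappa\gamma_0$. For small $c$ it follows that

$$F(u)\ge\tfrac34\|u\|_x^2-C\sqrt\kappa\gamma_0\|u\|_x-C\kappa\gamma_0^2.$$

The arithmetic-geometric mean inequality gives (3.8). ∎

### 3.3 LOCAL SOLUTIONS

Let $\Pi_b$ be the Euclidean projection onto $b\Omega_R$. Projected gradient descent is

$$\beta_0=0,\qquad \beta_{k+1}=\Pi_b\big(\beta_k-\eta\nabla\mathcal L(\beta_k)\big),\qquad \eta=\frac1{2\|\hat\Gamma\|}. \tag{3.9}$$

If $\hat\Gamma=0$ we set $\eta=0$.

**Lemma 3 (Convergence).** *On the event of Lemma 2, the iterates with $b=R(\bar\beta)$ satisfy, for every $T\ge1$,*

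$$\|\beta_T-\bar\beta\|^2\le C\gamma_0^2+3\big(1+\tfrac23\eta\kappa\big)^{-T}\|\bar\beta\|^2, \tag{3.10}$$

$$\Big\|\frac1T\sum_{k=1}^T\beta_k-\bar\beta\Big\|_x^2\le C\kappa\gamma_0^2+\frac{3\|\hat\Gamma\|\,\|\bar\beta\|^2}T. \tag{3.11}$$

*Proof.* If $\hat\Gamma=0$, the first bound of Lemma 1 gives $\|u\|_x^2\le\kappa[u]^2/2$ on $E(\bar\beta)$. Then $\|u\|_x^2\le\kappa r^2$ on this set, and both claims hold.

Otherwise put $u_k=\beta_k-\bar\beta\in E(\bar\beta)$, $P=I-\eta\hat\Gamma$ and $V_k=u_k^TPu_k$. Note that $\frac12I\preceq P\preceq\frac32I$. The variational inequality of the projection, tested at $\bar\beta$, reads

$$\|u_{k+1}\|^2\le u_{k+1}^TPu_k-\eta\langle\nabla\mathcal L(\bar\beta),u_{k+1}\rangle.$$

Equivalently, $V_{k+1}+\eta F(u_{k+1})\le u_{k+1}^TPu_k$. The right side is at most $(V_k+V_{k+1})/2$ because $P\succeq0$. By (3.8),

$$V_{k+1}+\eta\|u_{k+1}\|_x^2\le V_k+C\eta\kappa\gamma_0^2.$$

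Inserting $\|u_{k+1}\|_x^2\ge\frac23\kappa V_{k+1}$ and iterating gives (3.10). Summing over $k$ and using the convexity of $\|\cdot\|_x^2$ gives (3.11). ∎

A feasible point $\hat\beta$ of (1.2) is *stationary* if, for all feasible $\beta$,

$$\langle\nabla\mathcal L(\hat\beta),\beta-\hat\beta\rangle+\lambda\big(R(\beta)-R(\hat\beta)\big)\ge0.$$

Every local minimizer is stationary.

**Theorem 1.** *Let $\beta^*\ne0$, and let $\kappa=\inf\|u\|_x^2/\|u\|^2>0$ and $\Psi=\sup R(u)/\|u\|$, both taken over nonzero $u\in E(\beta^*)$. Fix $r\ge0$ and $t\ge1$, and put $\ell=\omega_r(\beta^*)+t$. Suppose that $\delta(\ell)\le c\kappa$ and that the loss is suited to $\ell$. With probability at least $1-Ce^{-t^2}$, for every $\lambda\ge0$, every stationary point of (1.2) satisfies*

$$\|\hat\beta-\beta^*\|\le C\Big(r+\frac{\nu(\ell)+\lambda\Psi}\kappa\Big). \tag{3.12}$$

*Moreover, the iterates (3.9) with $b=R(\beta^*)$ approach the bound for $\lambda=0$ at the geometric rate (3.10).*

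*Proof.* Put $\Delta=\hat\beta-\beta^*$. Stationarity, tested at $\beta^*$, gives $F(\Delta)\le\lambda R(\Delta)\le\lambda\Psi\|\Delta\|$. Lemma 2 with $\bar\beta=\beta^*$ then yields $\kappa\|\Delta\|^2\le C\kappa\gamma_0^2+2\lambda\Psi\|\Delta\|$, and (3.12) follows. The last claim is Lemma 3. ∎

**Remark 1:** Since $A_0\subseteq\Psi\Omega_R$, we have $\omega_0\le\Psi\omega(\Omega_R)$. Taking $m=n$, $r=0$ and $t=\max\{1,\omega_0\}$ therefore extends (1.3) to all stationary points, and $\lambda=0$ improves it.

The gain can be large. Let $R(\beta)=|\beta_1|+\sum_{j\ge2}|\beta_j-\beta_{j-1}|$, and let $\beta^*$ vanish on the first half of the coordinates and be a nonzero constant on the second. The vectors $\pm(1,\dots,1)$ show that $\omega(\Omega_R)\ge c\sqrt p$, and moving the jump by one place shows that $\Psi\ge2$. On the other hand, $\omega_0^2\le C\log p$ by [13]. Thus (1.3) is at best $\sqrt{p/n}$, while (3.12) gives $\sqrt{\log p/n}$.

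## 4 CONSISTENCY WITHOUT KNOWLEDGE OF THE RADIUS

We now compute estimates for many radii and select one. Estimates with radius at most $R(\beta^*)$ have their errors in the tangent cone, so they are easy to compare. Estimates with larger radii have no such structure. We allow a larger radius to win a comparison only by a margin, and we read this margin off the data.

### 4.1 THE ESTIMATOR

Split both samples into three folds, numbered $0,1,2$. In this section $n$ and $m$ denote the sizes of one fold, which affects only constants. Fix an integer precision $M\ge1$, for example $M=n$.

1. **Candidates.** For each $b\in\{0\}\cup\{e^{k/M}:k\in\mathbb Z,\ |k|\le M^2\}$ and for both losses, run $T=pM^2$ steps of (3.9) on fold 0 and average the iterates. List the results as $v_1,\dots,v_N$ in nondecreasing order of $b$, so that $N=4M^2+4$. Put $d_{ij}=\|v_i-v_j\|$.

2. **Comparisons.** Let $\mathcal L_1,\mathcal L_2$ be the corrected losses of folds 1 and 2, and let $G=\mathcal L_1-\mathcal L_2$. For $i<j$ define the margin
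$$\pi(i,j)=2\max\big\{|G(v_l)-G(v_i)|:\ l\le j,\ d_{il}\le2d_{ij}\big\}. \tag{4.13}$$
Say that $j$ *beats* $i$ if $\mathcal L_1(v_j)+\pi(i,j)<\mathcal L_1(v_i)$. Otherwise $i$ beats $j$.

3. **Output.** The score of $i$ is $\max\{d_{ij}:j\text{ beats }i\}$, or $0$ if $i$ is unbeaten. Return a candidate $\hat\beta$ of least score.

This takes $O(pM^4)$ projections and polynomially many other operations. It involves no unknown constant and no confidence level.

### 4.2 VALIDITY OF THE MARGINS

Let $\xi_k=-\nabla\mathcal L_k(\beta^*)$. The next lemma shows that $\xi_1-\xi_2$ dominates $\xi_1$ along a whole chain of sets, with a remainder that does not depend on the length of the chain.

**Lemma 4 (Nested comparison).** *Suppose that $t\ge1$ and $\min\{n,m\}\ge\max\{t^2,\log^3N\}$. Let $S_1\subseteq\dots\subseteq S_J\subseteq B$ be fixed nonempty sets with $|S_J|\le N$, and let $q\ge1$. With probability at least $1-Ce^{-qt^2}$, for all $j$,*

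$$\max_{u\in S_j}|\langle\xi_1,u\rangle|\le2\max_{u\in S_j}|\langle\xi_1-\xi_2,u\rangle|+Cq\,\nu(t). \tag{4.14}$$

*Proof.* Call the two maxima $X_j$ and $Y_j$. Both are nondecreasing in $j$. We have $\nu(t)=t\tau$, where

$$\tau=\frac{K_zK_e}{\sqrt n}+\frac{K_w^2\|\beta^*\|}{\sqrt m}.$$

If $\tau=0$ then $\xi_1=0$, so assume $\tau>0$.

Suppose first that $t^2\ge\log N$. Apply Fact 1 to the two parts of $\xi_1$ in (3.7), with $t\sqrt q$ in place of $t$. For $k\in\{n,m\}$ we have $\theta\le3t\sqrt{q/k}$, and hence $\theta+\theta^2\le12qt/\sqrt k$. So $X_J\le Cq\nu(t)$ with the required probability.

Now suppose that $t^2<\log N$. By (3.7), both $\xi_1$ and $\xi_1-\xi_2$ are sums of independent centered vectors. The summands have $\psi_1$ norm at most $CK_zK_e/n$ or $CK_w^2\|\beta^*\|/m$, according to the sample they come from. Thus, in Fact 2, $\sigma\le C\tau$ and

$$H\le C\tau\max_{k\in\{n,m\}}\frac{\log(4kN)}{\sqrt k}\le\frac{C\tau}{\sqrt{\log N}}\le\frac{C\tau}t.$$

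The middle inequality uses $k\ge\log^3N$. Put $g_i=C_1(5/4)^iq\,\nu(t)$ for $i\ge0$, with $C_1$ a large absolute constant. Fact 2 shows that each $V\in\{X_j,Y_j\}$ satisfies

$$\mathbb P\big(|V-\mathbb EV|>\tfrac1{10}\mathbb EV+g_i\big)\le8\exp\big(-(5/4)^iqt^2\big). \tag{4.15}$$

Also $\mathbb EX_j\le\mathbb EY_j$ by Jensen's inequality, since $\xi_2$ is centered and independent of $\xi_1$.

Partition the indices into the deterministic blocks

$$I_{-1}=\{j:\mathbb EY_j\le10g_0\},\qquad I_i=\{j:10g_i<\mathbb EY_j\le12.5g_i\}\quad(i\ge0).$$

For each nonempty $I_i$ with $i\ge0$, apply (4.15) to $X$ at the last index of the block and to $Y$ at its first index. By monotonicity, $X_j\le14.75g_i$ and $Y_j\ge8g_i$ throughout the block. Hence $X_j\le2Y_j$ there. If $I_{-1}$ is nonempty, (4.15) with $i=0$ at its last index gives $X_j\le12g_0$ on $I_{-1}$. The failure probabilities sum to at most $Ce^{-qt^2}$. ∎

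### 4.3 ERROR BOUND

The main theorem is an oracle inequality. The vector $\bar\beta$ and the numbers $r,t$ enter only the analysis, so they may be chosen to make the bound smallest.

**Theorem 2.** *There are absolute constants $c_0,C>0$ such that the following holds for every norm $R$. Suppose that $\mu=\lambda_{\min}(\Sigma_x)>0$ and $\min\{n,m\}\ge\log^3N$. Fix $r\ge0$, $1\le t\le\sqrt m$, and a vector $\bar\beta$ that is zero or satisfies $e^{-M}\le R(\bar\beta)\le e^M$. Put $\ell=\omega_r(\bar\beta)+t$, and suppose that*

$$\delta\big(\ell+\sqrt{\log N}\big)\le c_0\mu. \tag{4.16}$$

*Then, with probability at least $1-Ce^{-t^2}$, the estimator of Section 4.1 satisfies*

$$\|\hat\beta-\beta^*\|\le C\Big(\frac{\nu(\ell)}\mu+r+\frac{\|\bar\beta-\beta^*\|_x}{\sqrt\mu}+\frac{K_z\|\bar\beta\|}{M\sqrt\mu}\Big). \tag{4.17}$$

*Proof.* We find one accurate candidate and show that it beats every candidate far from it.

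*Step 1: an accurate candidate.* Choose $\alpha\in[e^{-1/M},1]$ so that $R(\alpha\bar\beta)$ is one of the radii. Then

$$E(\alpha\bar\beta)=\alpha E(\bar\beta)\subseteq E(\bar\beta),\qquad \|\alpha\bar\beta-\bar\beta\|_x\le K_z\|\bar\beta\|/M.$$

Replacing $\bar\beta$ by $\alpha\bar\beta$ does not increase $\ell$ and at most doubles the bracket in (4.17). So we may assume that $R(\bar\beta)$ is one of the radii.

Let $v_a$ be a candidate with this radius whose loss is suited to $\ell$. Since $\mu\le K_z^2$, condition (4.16) gives $\ell+\sqrt{\log N}\le c_0\sqrt n$. In particular $t^2\le\min\{n,m\}$. Fact 1 with $A=A'=B$ then gives $\|\hat\Gamma\|\le CpK_z^2$ on fold 0, with probability at least $1-Ce^{-t^2}$.

Let $\gamma$ be a sufficiently large absolute multiple of the bracket in (4.17). If $\gamma=0$, then $y=0$, $\beta^*=0$ and all candidates vanish, so assume $\gamma>0$. By (3.11) with $\kappa=\mu$, with probability at least $1-Ce^{-t^2}$,

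$$\|v_a-\beta^*\|_x\le\sqrt\mu\,\gamma,\qquad \|v_a-\bar\beta\|\le\gamma,\qquad r\le\gamma,\qquad \nu(\ell)\le\mu\gamma. \tag{4.18}$$

Condition on fold 0 and assume (4.18). The candidates are now fixed, and $\|v_a-\beta^*\|\le\gamma$.

*Step 2: three events for folds 1 and 2.* Let $\Lambda\ge4$ be a constant to be chosen. The constants $C$ below depend on neither $\Lambda$ nor $c_0$. For $k=1,2$,

$$\mathcal L_k(v)-\mathcal L_k(\beta^*)=\tfrac12\|v-\beta^*\|_x^2-\langle\xi_k,v-\beta^*\rangle+Q_k(v), \tag{4.19}$$

where $Q_k(v)=\frac12(v-\beta^*)^T(\hat\Gamma_k-\Sigma_x)(v-\beta^*)$.

Put $\ell'=\sqrt{2\log N}+t$. Then $\ell'\le\min\{\sqrt n,3\sqrt m\}$ and $\delta(\ell')\le2c_0\mu$. Lemma 1, applied to the normalized vectors $v_l-\beta^*$, gives

$$|Q_k(v_l)|\le Cc_0\mu\|v_l-\beta^*\|^2\qquad(l\le N). \tag{4.20}$$

For $l\le a$, the ordering of the candidates ensures that $v_l-\bar\beta\in E(\bar\beta)$. By (3.6), the vectors $(v_l-\bar\beta)/[v_l-\bar\beta]$ with $l\le a$ form a subset of $A_r$ with at most $N$ points (we read $0/0$ as $0$). Lemma 1 with $\min\{\ell,\ell'\}$ gives

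$$|\langle\xi_k,v_l-\bar\beta\rangle|\le C\mu\gamma\,[v_l-\bar\beta]\qquad(l\le a). \tag{4.21}$$

For integers $q\ge1$ and $j\ge a$, let

$$S_{q,j}=\{v_l-v_a:\ l\le j,\ d_{al}\le2^q\Lambda\gamma\}.$$

For each $q$ these sets increase with $j$. Rescale them into $B$, apply Lemma 4, and use $\nu(t)\le\mu\gamma$. For all $q$ and $j$ this gives

$$\max_{u\in S_{q,j}}|\langle\xi_1,u\rangle|\le2\max_{u\in S_{q,j}}|\langle\xi_1-\xi_2,u\rangle|+Cq\,2^q\Lambda\mu\gamma^2. \tag{4.22}$$

Since $\sum_{q\ge1}e^{-qt^2}\le2e^{-t^2}$, the bounds (4.20)–(4.22) hold together with probability at least $1-Ce^{-t^2}$. We work on this event.

*Step 3: $a$ beats every $j$ with $d:=d_{aj}>\Lambda\gamma$.* Each candidate $v_l$ that enters the comparison of $a$ and $j$ has $d_{al}\le3d$. It therefore satisfies $\|v_l-\beta^*\|\le4d$ and $[v_l-\bar\beta]\le4d$. Moreover,

$$\tfrac12\|v_j-\beta^*\|_x^2-\tfrac12\|v_a-\beta^*\|_x^2\ge\tfrac\mu2\big((d-\gamma)^2-\gamma^2\big)\ge\tfrac14\mu d^2.$$

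From (4.19) and (4.20) we obtain

$$\mathcal L_1(v_j)-\mathcal L_1(v_a)\ge\big(\tfrac14-Cc_0\big)\mu d^2-\langle\xi_1,v_j-v_a\rangle, \tag{4.23}$$

and, for any two candidates $v_l,v_{l'}$ entering the comparison,

$$\big|G(v_l)-G(v_{l'})+\langle\xi_1-\xi_2,v_l-v_{l'}\rangle\big|\le Cc_0\mu d^2. \tag{4.24}$$

Suppose that $j<a$. All indices in the definition of $\pi(j,a)$ are at most $a$. By (4.21), the inner products in (4.23) and (4.24) are at most $C\mu\gamma d\le C\mu d^2/\Lambda$ in absolute value. Hence

$$\mathcal L_1(v_j)-\mathcal L_1(v_a)-\pi(j,a)\ge\big(\tfrac14-Cc_0-C/\Lambda\big)\mu d^2. \tag{4.25}$$

Suppose that $j>a$. Choose $q\ge1$ with $2^{q-1}\Lambda\gamma<d\le2^q\Lambda\gamma$. Then $v_j-v_a\in S_{q,j}$. Since $2^q\Lambda\gamma<2d$, every index used in $S_{q,j}$ also appears in the definition of $\pi(a,j)$. Since also $q\Lambda\gamma<d$, the last term of (4.22) is at most $C\mu d^2/\Lambda$. Thus (4.22) and (4.24) give

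$$\langle\xi_1,v_j-v_a\rangle\le\pi(a,j)+C(c_0+1/\Lambda)\mu d^2.$$

With (4.23), this yields

$$\mathcal L_1(v_j)+\pi(a,j)-\mathcal L_1(v_a)\ge\big(\tfrac14-Cc_0-C/\Lambda\big)\mu d^2. \tag{4.26}$$

Fix $\Lambda$ large and $c_0$ small. The right sides of (4.25) and (4.26) are then positive, so $a$ beats $j$ in both cases.

*Step 4: conclusion.* The score of $a$ is at most $\Lambda\gamma$, and so is the score of the selected index $\hat\imath$. If $\hat\imath\ne a$, one of the two beats the other, and therefore $d_{a\hat\imath}\le\Lambda\gamma$. It follows that $\|\hat\beta-\beta^*\|\le(\Lambda+1)\gamma$. ∎

**Remark 2:** Take $\bar\beta=\beta^*$ and $r=0$. The last term of (4.17) is a numerical error. The first term absorbs it once $M\ge\sqrt{n\mu}/K_w$, so $M=n$ suffices whenever $K_w^2\ge\mu/n$. What remains is (1.4). A union bound for ordinary hold-out selection would put $\ell+\sqrt{\log N}$ in the error. Here $N$ appears only in the conditions on the sample sizes.

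**Remark 3:** The theorem is informative even when the tangent cone is a half-space, because $\omega_r(\beta^*)\le R(\beta^*)\omega(\Omega_R)/r$. In the setting of Table 1, the choice $r=(R(\beta^*)\omega(\Omega_R))^{1/2}n^{-1/4}$ gives error $O(r+t/\sqrt n)$ whenever this quantity is small.

**Remark 4:** Theorem 2 uses $\mu$ where Theorem 1 uses the restricted eigenvalue $\kappa$. Some such change is necessary: without the radius, no single estimator satisfies (3.12), with $r=\lambda=0$, for all $\beta^*$ and all admissible $t$.

To see this, let $p=3$, $w_i=0$, $x_i\sim N(0,\operatorname{diag}(1,1,0))$ and $\epsilon_i\sim N(0,cn/L^2)$, with $L$ large and $n\ge CL^4$. Let

$$R(\beta)=|\beta_1|+2L|\beta_2|+|\beta_3-L\beta_2|,\qquad \beta'=(1,0,0),\qquad \beta''=(0,1,L).$$

On $E(\beta')$ we have $|u_3|\le|u_1|$, so $\kappa\ge1/2$. On $E(\beta'')$ we have $|u_3|\le3L|u_2|$, so $\kappa\ge1/(10L^2)$.

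Let $\mathcal E=\{\|\hat\beta-\beta''\|\le L/3\}$. At $\beta''$, the bound with constant $t$ gives $P_{\beta''}(\mathcal E)\ge1/2$. Since $\mathrm{KL}(P_{\beta''}\|P_{\beta'})\le CL^2$, the data processing inequality forces $P_{\beta'}(\mathcal E)\ge\frac14e^{-2CL^2}$. At $\beta'$, the bound with $t=cL^2$ gives $P_{\beta'}(\mathcal E)\le Ce^{-cL^4}$. These are incompatible for large $L$.

## 5 LOWER BOUNDS

Fix $\rho,\sigma_w>0$, $\sigma_\epsilon\ge0$ and $\Theta\subseteq\mathbb R^p$. Let $\mathcal P$ consist of the Gaussian instances of (1.1) with $\operatorname{Var}\epsilon_i=\sigma_\epsilon^2$ and

$$\beta^*\in\Theta,\qquad \|\beta^*\|=\rho,\qquad \tfrac12I\preceq\Sigma_x\preceq2I,\qquad \tfrac12\sigma_w^2I\preceq\Sigma_w\preceq2\sigma_w^2I.$$

For $D>0$ define

$$\phi(D)=\min\Big\{\rho,\ (1+\sigma_w)(\sigma_\epsilon+\sigma_w\rho)\sqrt{D/n}+\sigma_w^2\rho\min\{1,\sqrt{D/m}\}\Big\}. \tag{5.27}$$

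**Theorem 3.** *Let $u_0$ be a unit vector, and let $U$ be a $1/2$-separated set of unit vectors orthogonal to $u_0$, with $|U|\ge\max\{4,e^D\}$. Suppose that $\operatorname{span}(u_0,u)\subseteq\Theta$ for every $u\in U$. For all $n\ge1$ and $m\ge0$, every estimator based on $(y,Z,W_0)$ satisfies*

$$\sup_{P\in\mathcal P}P\big(\|\hat\beta-\beta^*\|\ge c\,\phi(D)\big)\ge\tfrac14.$$

*Proof.* For $0<\theta\le1/8$, put $\rho_0=\rho/\sqrt{1+\theta^2}$ and $\beta_u=\rho_0(u_0+\theta u)$. These vectors lie in $\Theta$, have norm $\rho$, and are more than $\rho\theta/4$ apart. Suppose that $P_u\in\mathcal P$ has parameter $\beta_u$, and that $\mathrm{KL}(P_u\|Q)\le D/4$ for some law $Q$ and all $u$. By Fano's inequality, for some $u$ the error is at least $\rho\theta/8$ with probability at least

$$1-\frac{D/4+\log2}{\log|U|}\ge\frac14.$$

We give three such families.

*(a) Fixed covariances* (as in [6, 17]). Take $\Sigma_x=I$ and $\Sigma_w=\sigma_w^2I$, and put $V=(1+\sigma_w^2)\sigma_\epsilon^2+\sigma_w^2\rho^2$. The laws of $Z$ and $W_0$ do not depend on $u$, and

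$$y_i\mid z_i\sim N\Big(\frac{\langle\beta_u,z_i\rangle}{1+\sigma_w^2},\ \frac V{1+\sigma_w^2}\Big).$$

Hence $\mathrm{KL}(P_u\|P_{u'})=n\|\beta_u-\beta_{u'}\|^2/(2V)\le2n\rho^2\theta^2/V$. The largest permitted $\theta$ gives the lower bound

$$c\min\{\rho,\sqrt{VD/n}\}. \tag{5.28}$$

*(b) Varying the design covariance.* Assume also that $\theta\le\sigma_w^2/8$, and put

$$H_u=\theta^2u_0u_0^T-\theta(u_0u^T+uu_0^T).$$

Then $\|H_u\|_F\le2\theta$ and $(I+H_u)\beta_u=\rho_0u_0$. Take $\Sigma_x=I+H_u$ and $\Sigma_w=\sigma_w^2I$. Neither $\operatorname{Cov}(z_i,y_i)=\rho_0u_0$ nor $\operatorname{Var}y_i=\rho_0^2+\sigma_\epsilon^2$ depends on $u$. So $u$ affects only the conditional covariance of $z_i$ given $y_i$, which equals $S+H_u$ with

$$S=(1+\sigma_w^2)I-\frac{\rho_0^2}{\rho_0^2+\sigma_\epsilon^2}u_0u_0^T\succeq\sigma_w^2I.$$

The eigenvalues $\lambda_j$ of $S^{-1/2}H_uS^{-1/2}$ lie in $[-1/4,1/4]$. Therefore

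$$\mathrm{KL}\big(N(0,S+H_u)\,\|\,N(0,S)\big)=\tfrac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\tfrac12\sum_j\lambda_j^2\le\frac{2\theta^2}{\sigma_w^4}. \tag{5.29}$$

Let $Q$ be the law with conditional covariance $S$. The total divergence is at most $2n\theta^2/\sigma_w^4$. For $\sigma_w\ge1$ this gives the lower bound

$$c\rho\min\{1,\sigma_w^2\sqrt{D/n}\}. \tag{5.30}$$

*(c) Varying both covariances.* With the same restrictions on $\theta$, take $\Sigma_x=I+H_u$ and $\Sigma_w=\sigma_w^2I-H_u$. Now the law of $(y,Z)$ does not depend on $u$ at all. Let $Q$ have this law for $(y,Z)$, and independent $N(0,\sigma_w^2I)$ calibration rows. The computation (5.29), with $\sigma_w^2I$ and $-H_u$ in place of $S$ and $H_u$, bounds the divergence by $2m\theta^2/\sigma_w^4$. This gives the lower bound

$$c\rho\min\{1,\sigma_w^2,\sigma_w^2\sqrt{D/m}\}. \tag{5.31}$$

Finally, $(1+\sigma_w)(\sigma_\epsilon+\sigma_w\rho)\le2\sqrt V+\sigma_w^2\rho$, and $\sigma_w^2\rho\le\sqrt V$ when $\sigma_w\le1$. Hence the largest of the applicable bounds (5.28), (5.30) and (5.31) is at least $c\phi(D)$. ∎

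**Corollary 1.** *Consider either of the following cases.*

- *$\Theta$ is the set of $s$-sparse vectors, $2\le s\le p/2$, $R$ is the $\ell_1$ norm, and $D=s\log(ep/s)$.*
- *$\Theta$ is the set of $p_1\times p_2$ matrices of rank at most $k$, $1\le k\le p_1\le p_2$, $p_2\ge3$, $R$ is the nuclear norm, and $D=kp_2$.*

*For $n\ge CD$ and every $m\ge0$, the minimax error over $\mathcal P$ at confidence $0.9$ is $\phi(D)$, up to absolute constants. If $\phi(D)<\rho$, the estimator of Section 4.1 attains this rate whenever $M\ge\sqrt n/\sigma_w$ and the hypotheses of Theorem 2 hold with $\bar\beta=\beta^*$, $r=0$ and $t$ a large absolute constant.*

*Proof.* Theorem 3 applies with $cD$ in place of $D$. In the sparse case, let $u_0$ be the first coordinate vector, and let $U$ be a standard Varshamov–Gilbert packing of signed $(s-1)$-sparse unit vectors on the other coordinates. In the matrix case, take $u_0$ and a maximal packing $U$ inside the $kp_2$-dimensional space of matrices supported on the first $k$ rows.

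For the upper bound, the set $A=(\Theta-\Theta)\cap B$ has width at most $C\sqrt D$. Put $\ell=C'\sqrt D$ with $C'$ large. If $\delta(\ell)>c$, then $n\ge CD$ forces

$$\sigma_w^2\big(\sqrt{D/n}+\min\{1,\sqrt{D/m}\}\big)\ge c'.$$

In that case $\phi(D)\ge c'\rho$, and the zero estimator is optimal. Otherwise, minimize a loss suited to $\ell$ over $\{\beta\in\Theta:\|\beta\|=\rho\}$. The error $\Delta$ satisfies $\frac12\Delta^T\hat\Gamma\Delta\le\langle\xi,\Delta\rangle$ and $\|\Delta\|\le2\rho$. Lemma 1 then gives $\|\Delta\|\le C\phi(D)$.

The last claim follows from (4.17), since $\omega_0^2(\beta^*)\le CD$ in both cases [8, Propositions 3.10 and 3.11]. ∎

**Remark 5:** Fewer than $D$ calibration samples do not improve the rate over having none. For $m\le D$, the minimax error stays above $c\rho\min\{1,\sigma_w^2\}$ however large $n$ is. This is a sharp form of the classical Gaussian non-identifiability [21], and it supplies the impossibility result that [2] noted was missing. The proof of Corollary 1 also shows that, for $n\ge CD$, $\log N\le D$ and constant $t$, condition (4.16) fails only when no estimator improves on zero by more than a constant factor.

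## 6 CONCLUSION

For any norm, regression with a noisy design can be carried out at the rate given by the tangent cone, with no global non-convex optimization and no prior knowledge of the parameter or the noise levels. The price of adaptation is a positive definite design covariance and polylogarithmic conditions on the sample sizes. The rate is minimax optimal for sparse and low-rank parameters, including its dependence on the calibration sample. We do not claim that the Gaussian width gives the minimax rate for every norm.
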